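# Sharp Thresholds for Dynamic Regularization in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak the regularizer of FedDyn (Acar et al., 2021) can be, and hence how far its nonconvex rate can be improved. Suppose that $P$ of $m$ devices are sampled in each round and that the local losses are $L$-smooth and $\rho$-weakly convex. We show that the penalty $\alpha$ has a threshold of order
$$\sqrt{L\rho\,m/P}+(L\rho^2m^2)^{1/3}/P .$$
Below it, FedDyn diverges exponentially in expectation on explicit examples in the plane. Above it, FedDyn converges at rate $O(\alpha/T)$, and this rate is tight. The two sides match whenever $P\ge2$ or $\rho m\ge L$. For general smooth losses, the known factor $m/P$ thus improves to $\sqrt{m/P}+m^{2/3}/P$ and no further. The second term comes from a ratchet that turns sampling noise into steady uphill motion. We also find the threshold of the variant that takes one local gradient step. Exact local minimization beats this variant when the losses are nearly convex, but on general smooth losses it can be slower by a factor of order $m^{1/6}$.

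## 1 Introduction

Acar et al. (2021) introduced FedDyn to trade device computation for communication. Each active device exactly minimizes its own loss plus a linear correction and a quadratic penalty of weight $\alpha$. The server moves by steps of size $1/\alpha$, so the number of rounds grows in proportion to $\alpha$. For smooth nonconvex losses, their analysis requires $\alpha\ge20Lm/P$ and gives the rate $O(\frac1T\frac mP)$.

They prove the same rate for FedDynOneGD, which replaces the minimization by one gradient step. Their bounds therefore do not say what the extra computation buys. They also leave open whether SCAFFOLD has a better nonconvex rate than FedDyn.

*Two Ways to Diverge.* A device's correction is typically $m/P$ rounds old, and we show that this delay causes two different failures. The first is a bias specific to exact minimization, and it appears already on quadratics. The second is driven by noise. If the model grows faster than devices are revisited, the corrections no longer cancel the sampling noise. A suitably rippled loss converts this noise into further growth, and the process sustains itself.

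*No Other Obstruction.* Once $\alpha$ is large enough to exclude these two failures, we prove convergence on every instance. This includes penalties far below $L$, provided $P\geq 2$.

**Contributions.**

- We construct two-dimensional examples on which FedDyn and FedDynOneGD diverge for every penalty below explicit thresholds.
- We prove convergence above the same thresholds, up to absolute constants, with no assumption on heterogeneity. This gives the best possible dependence of the $1/T$ rate on $L,\rho,m,P$. One corner remains open: FedDyn with $P=1$ and $\rho m<L$.
- We identify when exact minimization saves rounds. It helps when $\rho m/L\ll P$, hurts when $P\ll\rho m/L\ll P^3$, and makes no difference beyond that.

**Related Work.** The best nonconvex condition we know for FedDyn is still $\alpha\gtrsim Lm/P$. The recent composite and inexact extension of Dai, Pan and Yan (2026) requires the same order. FedDyn is a minibatch form of Point-SAGA (Defazio, 2016), which converges for every penalty when each loss is strongly convex (Condat and Richtárik, 2024). Dai and Yan (2026) note this equivalence and treat convex losses with a strongly convex average for $\alpha\ge6L$. Themelis and Patrinos (2020) give tight step sizes for deterministic nonconvex splitting, where there is no sampling.

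Both terms of our threshold have appeared in upper bounds for other methods. The factor $m^{2/3}$ is classical for SAGA and SVRG (Reddi et al., 2016; Allen-Zhu and Hazan, 2016), and Allen-Zhu (2017) refines it to $(L\rho^2m^2)^{1/3}$ with a modified algorithm. Lan and Yang (2019) obtain $\sqrt{L\rho m}$ with an outer proximal loop. Here they arise as stability thresholds of unmodified FedDyn.

Existing lower bounds address different questions. Peng, Tang and Jia (2026) prove that a factor $\sqrt m$ is necessary for incremental first-order algorithms. Tovmasyan et al. (2026) prove lower bounds for SCAFFOLD that do not match its dependence on participation. Our lower bounds concern the two specified methods, and they establish divergence as well as slowness.

Rectifying noise into motion is the idea of the ratchet and pawl (Feynman et al., 1963). Anisotropic noise is known to make SGD circulate (Chaudhari and Soatto, 2018; Damian et al., 2021; Li et al., 2022). Our example must also regenerate its noise against a method designed to remove it.

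Our convergence proof uses the stationarity measure of Davis and Drusvyatskiy (2019) and a form of the Point-SAGA energy identity. It also uses an exponentially averaged reference point. Zhang and Luo (2020) build such a point into their algorithm, whereas ours appears only in the analysis.

## 2 Method

Let $m\ge2$, $1\le P\le m$ and $0<\rho\le L$. An instance in $\mathcal F(L,\rho)$ consists of a starting point $\theta^0$ and losses $L_1,\dots,L_m$ on a Euclidean space. Each $\nabla L_k$ is $L$-Lipschitz, each $L_k+\frac\rho2|\cdot|^2$ is convex, and $\ell=\frac1m\sum_kL_k$ has a finite infimum $\ell_*$. The case $\rho=L$ is the general smooth setting.

**The Two Methods.** Start from $\gamma^0=\theta^0$ and corrections $g_k^0=0$. In round $t$, draw a uniform $P$-subset $S_t$ of the devices, independently of the past. Each $k\in S_t$ computes
$$\theta_k^t=\begin{cases}\arg\min_\theta\ L_k(\theta)-\langle g_k^{t-1},\theta\rangle+\frac\alpha2|\theta-\theta^{t-1}|^2&\text{(FedDyn)},\\[2pt] \theta^{t-1}-\frac1\alpha\big(\nabla L_k(\theta^{t-1})-g_k^{t-1}\big)&\text{(FedDynOneGD)},\end{cases}$$
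and sets $g_k^t=g_k^{t-1}-\alpha(\theta_k^t-\theta^{t-1})$. The other corrections are unchanged. The server sets
$$h^t=\frac1m\sum_kg_k^t,\qquad \gamma^t=\frac1P\sum_{k\in S_t}\theta_k^t,\qquad \theta^t=\gamma^t-\frac{h^t}\alpha .$$
Throughout, $p=P/m$, and $\nu=\frac{m-P}{P(m-1)}\le\frac1P$ is the variance factor of a sample mean over $S_t$.

**Stationarity.** Let $\hat x=\arg\min_v\{\ell(v)+8\rho|v-x|^2\}$ and
$$\mathcal G(x)=|\nabla\ell(\hat x)|=16\rho|x-\hat x|.$$
Smoothness gives $|\nabla\ell(x)|\le(1+\frac L{16\rho})\mathcal G(x)$, and strong convexity of the subproblem gives $\mathcal G(x)\le\frac{16}{15}|\nabla\ell(x)|$. For $\rho=L$, the measure $\mathcal G$ is therefore the usual gradient norm up to constants. We measure the initial error by
$$\Delta=\ell(\theta^0)-\ell_*+\frac1{Lm}\sum_k|\nabla L_k(\theta^0)|^2 .$$

### 2.1 Divergence and Convergence Analysis

Define
$$\alpha_*=\frac{(L\rho^2m^2)^{1/3}}P+\begin{cases}\sqrt{L\rho\,m/P}&\text{for FedDyn},\\ L&\text{for FedDynOneGD}.\end{cases}$$

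**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold for both methods.*

- ***Divergence.** If $\alpha\le c_0\alpha_*$, some instance in $\mathcal F(L,\rho)$ on $\mathbb R^2$, with strongly convex device subproblems, satisfies*
$$\limsup_{T\to\infty}\Big(\sum_{t<T}E|\nabla\ell(\gamma^t)|^2\Big)^{1/T}>1.\tag{1}$$
- ***Convergence.** Let $\alpha\ge C_0\alpha_*$. If $P=1$, assume also $\alpha\ge C_0L$, which is automatic when $\rho m\ge L$. Then for every instance and every $T$,*
$$\frac1T\sum_{t<T}E\,\mathcal G(\gamma^t)^2=O\Big(\frac{\alpha\Delta}T\Big).$$
- ***Optimality.** If some fixed $\alpha$ gives $\frac1T\sum_{t<T}E\,\mathcal G(\gamma^t)^2\le B\Delta/T$ for all instances and all $T$, then $B\ge c_0\alpha_*/3$.*

The best rate is thus $\Theta(\alpha_*\Delta/T)$, except possibly for FedDyn with $P=1$ and $\rho m<L$. The proof is in Appendix A.

The second term of $\Delta$ is the cost of starting with zero corrections. Acar et al. have an analogous term, which in their bound is not multiplied by $m/P$. Our convergence proof uses only
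$$h^0=0,\qquad \ell(\theta^0)-\ell_*\le\Delta,\qquad \frac1m\sum_k|g_k^0-\nabla L_k(\theta^0)|^2\le L\Delta.$$
With the initialization $g_k^0=\nabla L_k(\theta^0)-\nabla\ell(\theta^0)$, one may therefore take $\Delta=2(\ell(\theta^0)-\ell_*)$.

**FedDyn vs. FedDynOneGD.** The comparison depends only on $P$ and $N=\rho m/L$. The table gives the order of $\alpha_*/L$ for $P\ge2$.

| Regime | FedDyn | FedDynOneGD | Exact minimization |
|---|---|---|---|
| $N\le P$ | $\sqrt{N/P}$ | $1$ | helps |
| $P\le N\le P^{3/2}$ | $\sqrt{N/P}$ | $1$ | hurts |
| $P^{3/2}\le N\le P^3$ | $\sqrt{N/P}$ | $N^{2/3}/P$ | hurts |
| $N\ge P^3$ | $N^{2/3}/P$ | $N^{2/3}/P$ | no effect |

For general smooth losses $N=m$, so exact minimization never improves the worst-case order. At $P=m^{2/3}$ it loses a factor $m^{1/6}$, even with the best penalty.

**FedDyn vs. SCAFFOLD.** The nonconvex bound stated by Karimireddy et al. (2020) has the factor $(m/P)^{2/3}$. FedDyn's true factor $\sqrt{m/P}+m^{2/3}/P$ is at most twice this, and it is of smaller order when both $P$ and $m/P$ grow. The gap between the two published bounds therefore comes from the analysis.

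## 3 Examples

Running either method with penalty $\alpha$ on $L_k=\alpha f_k$ gives the same models as running it with penalty $1$ on $f_k$. We describe the losses $f_k$.

**Quadratic Example.** *FedDyn can diverge even when the global loss is a strongly convex quadratic.* Give $\lfloor m/2\rfloor$ devices the sign $s_k=1$ and as many the sign $s_k=-1$. A remaining device has $s_k=0$. With $a=4\sqrt{pL/\rho}$ and $r=\frac12\sqrt{p\rho/L}$, let
$$f_k(x)=\tfrac12x^\top H_kx,\qquad H_k=\begin{pmatrix}\mu&s_k\sqrt{2p}\\ s_k\sqrt{2p}&a-r\end{pmatrix},\qquad\theta^0=(1,0).$$

**Theorem 2.** *For sufficiently small $\mu>0$ and all $\alpha\le\frac15\sqrt{L\rho/p}$, the losses $\alpha f_k$ lie in $\mathcal F(L,\rho)$ and FedDyn satisfies (1). For FedDynOneGD the same holds with $f_k(x)=\frac52|x|^2$ and $\alpha\le L/5$.*

**Ratchet Example.** *Both methods can be driven uphill by their own sampling noise, even when devices differ only in a quadratic term.* Identify $\mathbb R^2$ with $\mathbb C$, and put
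$$\chi(x,y)=\cos(x+y)+\cos(3x-y)+\cos4x,\qquad w=\partial_x\chi .$$
For small absolute constants $\varepsilon$ and $\xi$, define
$$n=\Big\lfloor\frac{\rho m}{2L}\Big\rfloor,\qquad q=\frac nm,\qquad K=\lfloor\xi n^{1/3}\rfloor,\qquad a=\frac P{K^2},$$
$$s_k=a(\mathbf 1_{k\le n}-q),\qquad\sigma^2=\frac1m\sum_ks_k^2,\qquad\tau=\frac{K^2\nu\sigma^2}2 .$$
The losses are
$$f_k(z)=U(z)+\frac{s_k}2|z|^2,\qquad U(z)=\frac{\tau|z|^2}{K^2}\big(9+\varepsilon w(K\log z)\big),\qquad U(0)=0,$$
and $\theta^0=1$. Since $K$ is an integer, the branch of the logarithm is irrelevant. The average loss is $U$, and $U(z)\ge\tau|z|^2/K^2$.

**Theorem 3.** *There are absolute constants $\varepsilon,\xi,c,c',C_1>0$ with the following property. Assume $\rho m/L\ge C_1P^3$ for FedDyn, or $\rho m/L\ge C_1P^{3/2}$ for FedDynOneGD. If $\alpha\le c'(L\rho^2m^2)^{1/3}/P$, the losses $\alpha f_k$ lie in $\mathcal F(L,\rho)$. Moreover, there is an integer $H\le m/P$ such that for each $j\ge1$, with probability at least $(1-5e^{-cK})^j\ge2^{-j}$,*
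$$|\gamma^{jH}|\ge4^j\qquad\text{and}\qquad\sum_{t<jH}|\nabla\ell(\gamma^t)|^2\ge\frac{\alpha^216^{j-1}}{4H}.$$

This implies (1). It also shows that the growth is typical: with high probability it continues for $\exp(\Omega((\rho m/L)^{1/3}))$ periods of length $H$. We do not claim that it continues forever almost surely.

*Intuition.* The exponent can be guessed as follows. While the corrections are out of date, sampling moves the model radially with variance about $L\rho|z|^2/(\alpha^2P)$ per round. Ripples of curvature $\rho$ and wavelength $|z|/K$ respond most strongly to this noise when $K^2\approx\alpha P/L$. They then increase $\log|z|$ by about $\rho/(\alpha K)$ per round. The corrections stay out of date if this exceeds $P/m$, that is, if $\alpha^3\lesssim L\rho^2m^2/P^3$.

## 4 Conclusion

We found, up to absolute constants, the smallest safe penalty and the best nonconvex rate of FedDyn and of its one-step variant. The limits are set by a linear instability and by rectified sampling noise. Exact minimization changes the first of these, for better or worse according to how nonconvex the losses are. Our results assume a constant penalty, uniform sampling and exact local computation. For FedDyn with $P=1$ and $\rho m<L$, we only locate the threshold between orders $\sqrt{L\rho m}$ and $L$.

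## Appendix A: Proof

An *array* $v=(v_k)_{k\le m}$ has one vector per device. We use the inner product $\langle v,v'\rangle=\frac1m\sum_k\langle v_k,v_k'\rangle$ with norm $|\cdot|$, and identify a vector with the corresponding constant array. Write $\bar v$ for the mean, $\Pi v=v-\bar v$, and $v^S$ for the average over the sampled set. For fixed $v$, the average $v^S$ has mean $\bar v$ and covariance $\frac\nu m\sum_k(\Pi v)_k(\Pi v)_k^\top$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Other notation is local to each subsection.

### A.1 Quadratic Analysis

**Proof of Theorem 2.** For $\mu=0$ and $s_k=\pm1$, the eigenvalues of $H_k$ are $a$ and $-r$, because $ar=2p$. For $0\le\mu\le a/4$, every $H_k$ therefore has spectrum in $[-r,5a/4]$. The average Hessian is $\operatorname{diag}(\mu,a-r)$. This gives membership in $\mathcal F(L,\rho)$. The subproblems are strongly convex since $r\le\frac12$.

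Normalize $\alpha=1$. If sampled in round $t+1$, device $k$ returns $X_k^t=(I+H_k)^{-1}(\theta^t+g_k^t)$. Sampling is independent of the state, so
$$E\gamma^{t+1}=E\bar X^t,\qquad Eg_k^{t+1}=(1-p)Eg_k^t+pH_kEX_k^t,\qquad Eh^{t+1}=Eh^t+pE(\theta^t-\bar X^t).$$
For large $\lambda$ write $\tilde v=\sum_{t\ge0}\lambda^{-t}Ev^t$, and set $\omega=\frac{\lambda-1}{\lambda-1+p}$. The middle equation gives $\tilde g_k=(1-\omega)H_k\tilde X_k$, and hence $\tilde X_k=(I+\omega H_k)^{-1}\tilde\theta$.

By symmetry of the signs, the average of these inverses is diagonal. Call its first entry $J$. In the first coordinate,
$$\lambda(\tilde\gamma-1)=J\tilde\theta,\qquad(\lambda-1)\tilde h=p(1-J)\tilde\theta,\qquad\tilde\gamma=\tilde\theta+\tilde h .$$
Solving gives $\tilde\gamma=1+J/Q$, where
$$Q=\frac{\lambda-1+p\lambda}{\lambda-1}\left(\frac{p\omega^2}{(1-\omega)(1+p\omega)}-(J-1)\right).$$
For $\mu=0$,
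$$J-1=\frac{2\lfloor m/2\rfloor}m\cdot\frac{2p\omega^2}{(1+a\omega)(1-r\omega)} .$$
The first factor is at least $\frac23$. Hence $Q<0$ at some $\omega$ near $0$, and $Q>0$ at some $\omega$ near $1$. Both signs persist for small $\mu>0$, so $Q$ vanishes at some $\lambda_0>1$. There $J>0$, since each $I+\omega H_k$ is positive definite.

The rational function $\tilde\gamma$ thus has a pole at $\lambda_0$, which forces $\limsup_t|E\gamma_1^t|^{1/t}\ge\lambda_0$. Now (1) follows from $E|\nabla\ell(\gamma^t)|^2\ge\mu^2(E\gamma_1^t)^2$.

For FedDynOneGD, the pair $(E\gamma_1^t,Eh_1^t)$ starts at $(1,0)$ and is multiplied in each round by
$$\begin{pmatrix}-4&5\\5p&1-6p\end{pmatrix}.$$
The trace is below $-3$, so the spectral radius exceeds $\frac32$. The starting vector and its image span $\mathbb R^2$, so the orbit grows at this rate. Since $5Eh_1^t=E\gamma_1^{t+1}+4E\gamma_1^t$, so does $E\gamma_1^t$. ∎

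### A.2 Ratchet Analysis

Normalize $\alpha=1$. In the coordinate $\zeta^t=K\log\gamma^t$, one round will act approximately like the operator
$$\mathcal A\Psi=\Psi_{xx}-\varepsilon\nabla w\cdot\nabla\Psi$$
over a time step $\tau$. The first lemma shows that this operator has a positive drift in $x$.

**Lemma 1.** *There are $\varepsilon\in(0,1)$ and a function $\Phi$ such that $\Phi-x$ is a trigonometric polynomial in $(x,y)$ and $\mathcal A\Phi\ge2\varepsilon^3$ everywhere.*

Fix this $\varepsilon$. In this subsection, hidden constants do not depend on $\xi$. We choose $\xi$ small, and then $C_1$ so large that
$$a\le\xi^2,\qquad K\ge1/\xi,\qquad P\le m/2,\qquad\text{and, for FedDyn,}\quad P/K\le\xi .$$
Since $\sigma^2=a^2q(1-q)$, $q\le\frac12$ and $\frac12\le P\nu\le1$, we have
$$aq/8\le\tau\le aq/2,\qquad aq\le|s_k|\le a,\qquad p\le aq/K.\tag{2}$$
Viewing gradients as complex numbers, differentiation gives
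$$K\nabla U(z)/z=\tau\big(\varepsilon\nabla w(K\log z)+O(1/K)\big).\tag{3}$$

The Hessian of $U$ is $O(\tau)$ away from $0$, and $\nabla U$ is continuous at $0$. Thus $f_k$ is $O(|s_k|)$-smooth and $O(aq)$-weakly convex, and $|\nabla f_k(z)|\le2|s_k||z|$. In particular the subproblems are strongly convex. Since $q\le\rho/L$, the losses $\alpha f_k$ lie in $\mathcal F(L,\rho)$ whenever $\alpha$ is at most a small multiple of $L/a$. Finally $L/a\gtrsim\xi^2(L\rho^2m^2)^{1/3}/P$, which proves the first claim of Theorem 3.

Call the state at time $t$ *$\lambda$-stale* if $\gamma^t\neq0$ and
$$\max_{s\le t}|\gamma^s|\le2\lambda|\gamma^t|,\qquad|g_k^t|\le8\lambda|s_k||\gamma^t|\ \ \text{for all }k,\qquad|g^t|\le\lambda\xi\sigma|\gamma^t| .$$
Set $H=\lceil2K/(\varepsilon^3\tau)\rceil$. By (2),
$$pH\le\frac{24K^3}{\varepsilon^3n}\le\frac{\xi^2}{256},\qquad pHn\ge K.\tag{4}$$

**Lemma 2.** *Condition on a $1$-stale state at time $t_0$. With probability at least $1-5e^{-cK}$, where $c>0$ does not depend on $\xi$, the state at time $t_0+H$ is $1$-stale and*
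$$|\gamma^{t_0+H}|\ge4|\gamma^{t_0}|,\qquad\sum_{t=t_0}^{t_0+H-1}|\nabla U(\gamma^t)|^2\ge\frac{|\gamma^{t_0}|^2}{4H}.$$

The initial state is $1$-stale, and $5e^{-cK}\le\frac12$ for small $\xi$. Applying Lemma 2 to $j$ consecutive periods proves Theorem 3. Lemma 2 rests on the following description of one round.

**Lemma 3.** *Condition on a $3$-stale state at time $t$. Then $\gamma^{t+1}\ne0$, and each newly written correction satisfies $|g_k^{t+1}|\le4|s_k||\gamma^t|$. For $\Psi\in\{\Phi,x\}$, the increment $Y=\Psi(\zeta^{t+1})-\Psi(\zeta^t)$ satisfies*
$$EY=\tau\mathcal A\Psi(\zeta^t)+O(\tau\xi),\qquad Ee^{u(Y-EY)}\le e^{O(u^2\tau)}$$
*for all $|u|$ below an absolute constant.*

We now prove the three lemmas. We use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement.

**Proof of Lemma 1.** Take $\Phi=x+\varepsilon\chi+\varepsilon^2\psi_2+\varepsilon^3\psi_3$. Since $w=\chi_x$, the terms of order $\varepsilon$ cancel, and
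$$\mathcal A\Phi=\varepsilon^2\big(\psi_{2,xx}-\tfrac12\partial_x|\nabla\chi|^2\big)+\varepsilon^3\big(\psi_{3,xx}-\nabla w\cdot\nabla\psi_2\big)-\varepsilon^4\nabla w\cdot\nabla\psi_3 .$$
Let $\operatorname{av}$ denote the average over $x$ at fixed $y$. Since $\operatorname{av}|\nabla\chi|^2=14$, there is a trigonometric polynomial $\psi_2$ with $\psi_{2,x}=\frac12(|\nabla\chi|^2-14)$. This removes the $\varepsilon^2$ term. Integrating by parts in $x$,
$$-\operatorname{av}(\nabla w\cdot\nabla\psi_2)=\operatorname{av}\big(\chi_x^2\chi_{xx}+2\chi_x\chi_y\chi_{xy}+\chi_y^2\chi_{yy}\big)=\operatorname{av}\big(\chi_y^2(\chi_{yy}-\chi_{xx})\big).$$
The function
$$\chi_y^2=1-\tfrac12\cos(2x+2y)-\tfrac12\cos(6x-2y)-\cos(2x-2y)+\cos4x$$
has only even $x$-frequencies. The only term of $\chi_{yy}-\chi_{xx}$ with an even $x$-frequency is $16\cos4x$. So the average equals $8$ for every $y$.

We can therefore choose a trigonometric polynomial $\psi_3$ with $\psi_{3,xx}=\nabla w\cdot\nabla\psi_2+8$. Then $\mathcal A\Phi=8\varepsilon^3+O(\varepsilon^4)$. ∎

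**Proof of Lemma 3.** Write $z=\gamma^t$, and drop the index $t$ from $g$ and $h$. The updates give $h^s=(1-p)h^{s-1}-p(\gamma^s-\gamma^{s-1})$ with $h^0=0$. So $-h/p$ equals $z$ minus a convex combination of $\gamma^0,\dots,\gamma^t$. Staleness and (2) give $|h|=O(\tau|z|/K)$.

If sampled, device $k$ returns $x_k=z-\nabla f_k(x_k')+g_k-h$ and stores $\nabla f_k(x_k')$. Here $x_k'=x_k$ for FedDyn and $x_k'=z-h$ for FedDynOneGD. In both cases $|x_k'-z|=O(|s_k||z|)$. Hence $|x_k'|\le2|z|$, which bounds the new correction.

Put $v_k=K(x_k-z)/z$. Then $|v_k|=O(Ka)$ and
$$v_k=-\frac{K\nabla U(z)}z-Ks_k+\frac{K(g_k-h)}z+R_k,\qquad|R_k|\lesssim\frac{K|s_k||x_k'-z|}{|z|}.$$
For FedDyn, $|R_k|\lesssim Ks_k^2$, and $K\sigma^2=2\tau/(K\nu)\le4\tau\xi$. For FedDynOneGD, $|R_k|\lesssim|s_k|\tau$. In both cases $|\bar R|=O(\tau\xi)$ and $|R|=O(K\sigma\xi)$.

By (3) and staleness,
$$\bar v=-\tau\varepsilon\nabla w(\zeta^t)+O(\tau\xi),\qquad|\Pi v+Ks|=O(K\sigma\xi).$$
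The $s_k$ are real, so $v^S$ has second moment matrix $2\tau\operatorname{diag}(1,0)+O(\tau\xi)$.

With replacement, each coordinate $Z$ of $v^S-\bar v$ would be a sum of independent centered terms of size $O(Ka/P)=O(1/K)$ and total variance $O(\tau)$. Hoeffding's comparison therefore gives $EZ^4=O(\tau^2+\tau/K^2)$ and $E\cosh2Z=1+O(\tau)$. The first bound with Cauchy–Schwarz, and the second directly, give
$$E|v^S|^3=O(\tau\xi),\qquad E\big[|v^S|^2e^{|v^S|}\big]=O(\tau).\tag{5}$$

Finally, $\gamma^{t+1}=z(1+v^S/K)$ with $|v^S/K|=O(a)$. So $\gamma^{t+1}\neq0$ and $\zeta^{t+1}-\zeta^t=v^S+O(|v^S|^2/K)$. The derivatives of $\Psi$ of orders one to three are bounded, so
$$Y=\nabla\Psi\cdot v^S+\tfrac12(v^S)^\top\nabla^2\Psi\,v^S+O\big(|v^S|^2/K+|v^S|^3\big).$$
Taking expectations gives the formula for $EY$. The exponential bound follows from $|Y|\lesssim|v^S|$, (5) and $e^b\le1+b+b^2e^{|b|}$. ∎

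**Proof of Lemma 2.** Count time from $t_0$ and write $r_t=|\gamma^t|$. Let $T'$ be the first time at which the state is not $3$-stale.

For $\Psi=\Phi$ and $\Psi=x$, sum the centered increments of $\Psi(\zeta^t)$ up to time $\min(T',H)$. By Lemma 3 and the maximal inequality for exponential supermartingales, each sum ever leaves $[-K/8,K/8]$ with probability at most $2\exp(-uK/8+O(u^2\tau H))$. Since $\tau H=O(K)$, this is at most $2e^{-cK}$ for a small constant $u>0$.

The devices $k\le n$ are selected $pHn$ times in expectation. By Hoeffding's comparison, the Chernoff bound and (4), they are selected at most $2pHn$ times, except with probability $e^{-K/3}$. The other devices are selected at most $PH\le2pH(m-n)$ times. Thus the set $\mathcal S$ of devices selected in this period satisfies
$$\frac1m\sum_{k\in\mathcal S}s_k^2\le2pH\sigma^2\le\frac{\xi^2\sigma^2}{128}.$$

Assume all these events hold. For $s\le t\le\min(T',H)$, Lemmas 1 and 3 give
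$$K\log\frac{r_t}{r_s}\ge\varepsilon^3\tau(t-s)-\frac K4-2\sup|\Phi-x|\ge\varepsilon^3\tau(t-s)-\frac K2.\tag{6}$$
In particular $r_s\le2r_t$. At time $t$, a correction written during the period has norm at most $8|s_k|r_t$, and an older one has norm at most $8|s_k|r_0$. Models from before the period have norm at most $2r_0$. Also
$$|g^t|^2\le\xi^2\sigma^2\big(r_0^2+r_t^2/2\big).$$
These bounds show that the state at time $t$ is $3$-stale, so $T'>H$. At $t=H$, (6) gives $r_H\ge e^{3/2}r_0\ge4r_0$, and the same bounds show that the state is $1$-stale.

By Lemma 3 and (3), the mean increment of $K\log r_t$ is at most $K|\nabla U(\gamma^t)|/r_t+O(\tau\xi)$. Summing and dividing by $K$,
$$\frac32\le\sum_{t<H}\frac{|\nabla U(\gamma^t)|}{r_t}+O(\xi)+\frac18 .$$
The sum is therefore at least $1$. The bound $r_t\ge r_0/2$ and Cauchy–Schwarz finish the proof. ∎

### A.3 Divergence and Optimality in Theorem 1

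Take $C_1\geq1$. If the hypothesis of Theorem 3 on $\rho m/L$ holds, then $\alpha_*\le2(L\rho^2m^2)^{1/3}/P$ and that theorem applies. Otherwise $\alpha_*\lesssim\sqrt{L\rho/p}$ for FedDyn and $\alpha_*\lesssim L$ for FedDynOneGD, and Theorem 2 applies. This proves divergence.

Since $|\nabla\ell|\le(1+\frac L{16\rho})\mathcal G$, a finite $B$ requires $\alpha>c_0\alpha_*$. Now give every device the one-dimensional Huber loss with $\ell(0)=0$ and $\ell'(x)=\max(-1,\min(1,\rho x))$. All corrections have size at most $1$, so $|\gamma^t-\gamma^{t-1}|\le3/\alpha$.

Start at $\theta^0=3T/\alpha+2/\rho$. Then $\mathcal G(\gamma^t)=1$ for $t<T$, while $\Delta\le3T/\alpha+3/\rho$. Letting $T\to\infty$ gives $B\ge\alpha/3$. ∎

### A.4 Convergence Analysis

Put $\eta=1/\alpha$, $\beta=16\eta\rho$ and $\kappa=\eta L\beta/p$. Since $\alpha_*\ge\rho$, we have $\beta\le16/C_0<1$. For FedDyn, also $\kappa\le16/C_0^2$. On arrays define $F(X)=\frac1m\sum_kL_k(X_k)$, so that $\nabla F(X)=(\nabla L_k(X_k))_k$.

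For FedDyn, let $X_t$ be the array of models that the devices would return in round $t$. For FedDynOneGD, let $X_t=\theta^{t-1}$. Put $G_t=\nabla F(X_t)$ and $\delta_t=G_t-g^{t-1}$. Both methods satisfy
$$g^t=g^{t-1}+\mathbf 1_{S_t}\delta_t,\qquad\gamma^t=\theta^{t-1}-\eta\delta_t^S .$$
Let $E_t$ denote expectation over $S_t$ given the past, and define
$$u_t=E_t\gamma^t=\gamma^{t-1}-\eta\bar G_t,\qquad d_t=u_t-X_t=\begin{cases}\eta\Pi\delta_t&\text{(FedDyn)},\\-\eta\bar\delta_t&\text{(FedDynOneGD)}.\end{cases}$$

To bring $\mathcal G$ into the analysis, we insert a fictitious step before each round. For $j=t-\frac12$, let $\gamma^j=\gamma^{t-1}$ and $X_j=u_j=\widehat{\gamma^{t-1}}$. For $j=0$, let $X_0=u_0=\theta^0$. In both cases put $G_j=\nabla F(X_j)$ and $d_j=0$.

Write $j^-=j-\frac12$. For any sequence define the running average $[v]_0=v_0$, $[v]_j=(1-\beta)[v]_{j^-}+\beta v_j$. Set
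$$z=[u],\qquad y=[G],\qquad D=[d],\qquad W=[|d|^2],\qquad e_j=G_j-y_{j^-},\qquad b_t=g^{t-1}-y_t,$$
$$A_j=\big[|u-\gamma^j|^2\big]_j,\qquad N_j=\big[|u-u_j|^2\big]_{j^-}.$$
In $A_j$ and $N_j$, only $u$ is averaged. Of the quantities just defined with index $t$, only $A_t$ depends on $S_t$.

Fix $T$. Sums over $t$ run over $1,\dots,T$, and sums over $j$ run over $\frac12,1,\dots,T$. Write $\|v\|^2=\sum_tE|v_t|^2$, with the conventions $\|e\|^2=\sum_jE|e_j|^2$ and $\|h\|^2=\sum_tE|h^{t-1}|^2$. Define
$$\mathcal E=E\left[\frac{\ell(z_T)-\ell_*}\beta+\frac{|y_T-\nabla F(z_T)|^2}{16L\beta}+\frac{A_T}{4\eta}+\rho\sum_jN_j\right]+\frac{\|e\|^2}{16L},$$
$$\mathcal I=\sum_tE\Big[\frac\eta2\big(\nu|\Pi\delta_t|^2-|\bar G_t|^2\big)-\langle G_t-y_t,d_t\rangle\Big],\qquad\mathcal D=\sum_tE|D_{t-1}|^2+\frac{E|D_T|^2}\beta .$$

We have $\mathcal G(\gamma^t)^2\le512\rho^2(A_t+N_{t+1/2})$. Moreover $A_0=0$ and
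$$E_tA_t=(1-\beta)N_t+\nu\eta^2|\Pi\delta_t|^2.\tag{7}$$
Hence $\sum_{t=0}^{T-1}E\,\mathcal G(\gamma^t)^2\le512\rho(\mathcal E+\nu\eta\|\Pi\delta\|^2)$. As $\rho/\beta=\alpha/16$, it suffices to prove
$$\mathcal E+\nu\eta\|\Pi\delta\|^2\lesssim\Delta/\beta.\tag{8}$$
We deduce (8) from three lemmas, which are proved afterwards.

**Lemma 4.** $\ \mathcal E\le\Delta/\beta+\mathcal I+32L\mathcal D+6\rho\|d\|^2$, *and* $\mathcal D\le\|d\|^2$.

**Lemma 5.** $\ \|b\|^2+\|\delta\|^2\lesssim(1+\beta^2/p^2)\|e\|^2+L\Delta/p$.

**Lemma 6.** *Consider FedDyn with $P\ge2$, $\beta\le p$ and $\kappa\le1$. Put $q_t=g^t-\Pi y_t$ and*
$$\mathcal E'=\frac\eta4\|\Pi\delta\|^2+\frac\eta2\|h\|^2+\frac\eta{2p}E|q_T|^2,\qquad M=\mathcal E+\mathcal E'+\frac\Delta\beta .$$
*Then $\mathcal I\le-\mathcal E'+O(\kappa M)$ and $L\mathcal D=O(\kappa M)$.*

We choose a small absolute constant $c_1$, and then a large $C_0\ge1/c_1$.

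*Case $\eta L\le c_1$.* This case covers FedDynOneGD and $P=1$. Since $G_t-y_t=(1-\beta)e_t$, we have $|\langle G_t-y_t,d_t\rangle|\le|e_t|^2/(32L)+8L|d_t|^2$. Lemma 4 gives
$$\frac{\mathcal E}2\le\frac\Delta\beta+\frac{\nu\eta}2\|\delta\|^2-\frac\eta2\|\bar G\|^2+46L\|d\|^2 .$$
For FedDyn, use $\|d\|\le\eta\|\delta\|$ and put $\omega=\nu\eta+L\eta^2$.

For FedDynOneGD, put $\omega=\nu\eta$. Summing
$$E_t|h^t|^2\le(1-p)|h^{t-1}|^2+p|\bar G_t|^2+p^2\nu|\delta_t|^2$$
gives $\|h\|^2\le\|\bar G\|^2+\nu\|\delta\|^2$. Since $\bar\delta_t=\bar G_t-h^{t-1}$, it follows that $\|d\|^2\le\eta^2(4\|\bar G\|^2+2\nu\|\delta\|^2)$. For small $c_1$ the net coefficient of $\|\bar G\|^2$ is then negative.

For both methods we obtain $\mathcal E\lesssim\Delta/\beta+\omega\|\delta\|^2$. By Lemma 5,
$$\omega\|\delta\|^2\lesssim L\omega(1+\beta^2/p^2)(\mathcal E+\Delta/\beta).$$
Here $L\omega\le2c_1$ and $L\nu\eta\beta^2/p^2\le256/C_0^3$. For FedDyn the remaining term is $L^2\eta^2\beta^2/p^2=\kappa^2$. The coefficient can thus be made as small as we wish, and (8) follows.

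*Case $\eta L>c_1$.* Here the method is FedDyn, $P\ge2$, and $\beta/p\le\kappa/c_1\le1$. Also $\rho\|d\|^2\le\beta\mathcal E'/4$. Lemmas 4 and 6 give $M\le2\Delta/\beta+O(\kappa+\beta)M$. For large $C_0$ this yields $M\le4\Delta/\beta$, and hence (8). ∎

**Proof of Lemma 4.** The function $F+\frac\rho2|\cdot|^2$ is convex and $2L$-smooth. Its Bregman divergence is therefore at least $\frac1{4L}$ times the squared difference of its gradients. Using $|v+v'|^2\ge\frac12|v|^2-|v'|^2$, we obtain
$$F(X)\ge F(U)+\langle\nabla F(U),X-U\rangle+\frac{|\nabla F(X)-\nabla F(U)|^2}{8L}-\rho|X-U|^2 .$$
Average over the sequence $X$ and apply Jensen's inequality. For every array $U$,
$$[F(X)]_j\ge F(U)+\langle\nabla F(U),z_j-D_j-U\rangle+\frac{|y_j-\nabla F(U)|^2}{8L}-\rho\big[|X-U|^2\big]_j.\tag{9}$$

Let $V_j=[F(X)]_j+\langle y_j,D_j\rangle$. By definition,
$$\frac{V_j-V_{j^-}}\beta=F(X_j)-[F(X)]_{j^-}+\langle y_j,d_j-D_{j^-}\rangle+\langle e_j,D_{j^-}\rangle .$$
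Apply (9) at index $j^-$ with $U=X_j$. The terms containing $D_{j^-}$ add up to $(2-\beta)\langle e_j,D_{j^-}\rangle$, which is at most $|e_j|^2/(16L)+16L|D_{j^-}|^2$. So
$$\begin{aligned}\frac{V_j-V_{j^-}}\beta\le{}&-\langle\bar G_j,z_{j^-}-u_j\rangle-\langle G_j-y_j,d_j\rangle-\frac{|e_j|^2}{16L}\\&+16L|D_{j^-}|^2+3\rho\big(N_j+W_{j^-}+|d_j|^2\big).\end{aligned}\tag{10}$$

The change in $A$ cancels the first term on the right. At a fictitious step,
$$\bar G_j=\tfrac\beta\eta(\gamma^j-u_j),\qquad A_j-A_{j^-}=\beta\big(|\gamma^j-u_j|^2-A_{j^-}\big).$$
Expanding $A_{j^-}$ around $u_j$ gives
$$\frac{A_j-A_{j^-}}{2\eta}=\langle\bar G_j,z_{j^-}-u_j\rangle-8\rho N_j.\tag{11}$$
At a real round, $A_{t^-}=N_t-2\eta\langle\bar G_t,z_{t^-}-u_t\rangle+\eta^2|\bar G_t|^2$. With (7) this gives
$$\frac{E_tA_t-A_{t^-}}{2\eta}=\langle\bar G_t,z_{t^-}-u_t\rangle-8\rho N_t+\frac\eta2\big(\nu|\Pi\delta_t|^2-|\bar G_t|^2\big).\tag{12}$$

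Add (10) to (11) or (12), take expectations and sum over $j$. At the start, $V_0=\ell(\theta^0)$ and $A_0=0$. At the end, use (9) with $U=z_T$, the bound $[|u-z_T|^2]_T\le A_T$ and Young's inequality:
$$V_T\ge\ell(z_T)+\frac{|y_T-\nabla F(z_T)|^2}{16L}-4L|D_T|^2-2\rho(A_T+W_T).$$
The first claim now follows from $2\rho/\beta=1/(8\eta)$, $|D_{t+1/2}|\le|D_t|$ and the identity
$$\sum_jW_{j^-}+W_T/\beta=\sum_t|d_t|^2.$$
This identity and $|D_j|^2\le W_j$ give the second claim. ∎

**Proof of Lemma 5.** Let $\iota_t=|e_{t^-}|+|e_t|$, so that $|y_t-y_{t-1}|\le\beta\iota_t$ and $\|\iota\|^2\le2\|e\|^2$. Then
$$|b_t|^2\le|g^{t-1}-y_{t-1}|^2+2\beta|b_t|\iota_t,\qquad E_t|g^t-y_t|^2\le(1-p)|b_t|^2+p|e_t|^2 .$$
Since $|g^0-y_0|^2\le L\Delta$, summing gives $p\|b\|^2\le L\Delta+p\|e\|^2+3\beta\|b\|\|e\|$. Young's inequality bounds $\|b\|$, and $\delta_t=(1-\beta)e_t-b_t$ bounds $\|\delta\|$. ∎

**Proof of Lemma 6.** By Lemma 5, $\beta\le p$ and $|q_0|^2\le L\Delta$,
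$$\frac{\eta\beta}p\big(\|b\|^2+\|\iota\|^2\big)+\frac\eta p|q_0|^2\lesssim\kappa M.\tag{13}$$

*Step 1: the bound on $\mathcal I$.* Let $q_t'=g^{t-1}-\Pi y_t$. Then $E_t|q_t|^2-|q_t'|^2=p(2\langle q_t',\delta_t\rangle+|\delta_t|^2)$. Using $\bar G_t-\bar\delta_t=h^{t-1}$,
$$\begin{aligned}\langle G_t-y_t,\Pi\delta_t\rangle&=\langle q_t'+\delta_t,\delta_t\rangle-\langle\bar G_t,\bar\delta_t\rangle\\&=\frac{E_t|q_t|^2-|q_t'|^2}{2p}+\frac{|\Pi\delta_t|^2+|h^{t-1}|^2-|\bar G_t|^2}2 .\end{aligned}$$
Also $|q_t'|^2-|q_{t-1}|^2\le2\beta|b_t|\iota_t$, and $\nu\le\frac12$. Substituting into the definition of $\mathcal I$,
$$\mathcal I\le-\mathcal E'+\frac\eta{2p}|q_0|^2+\frac{\eta\beta}p\|b\|\|\iota\| .$$
Now apply (13).

*Step 2: $\eta\|\delta\|^2\lesssim M$.* Only $\bar\delta$ remains to be bounded. Let
$$\Lambda_t=\min_X\Big\{F(X)+\langle g^t,\theta^t-X\rangle+\frac{|\theta^t-X|^2}{2\eta}\Big\}.$$
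The minimum in $\Lambda_{t-1}$ is attained at $X_t=\theta^{t-1}-\eta\delta_t$. Use this point as a candidate in $\Lambda_t$. Since $\theta^t=\theta^{t-1}-\eta(\delta_t^S+h^t)$,
$$\frac{\Lambda_t-\Lambda_{t-1}}\eta\le\langle\mathbf 1_{S_t}\delta_t,\delta_t\rangle+\tfrac12|\delta_t^S-\bar\delta_t|^2-\tfrac12|h^t+\bar\delta_t|^2 .$$
By Jensen's inequality, the conditional expectation of the right side is at most
$$p|\delta_t|^2+\tfrac\nu2|\Pi\delta_t|^2-\tfrac12\big|h^{t-1}+(1+p)\bar\delta_t\big|^2\le2|\Pi\delta_t|^2+4|h^{t-1}|^2-\tfrac14|\bar\delta_t|^2 .$$
As $\Lambda_0\le\ell(\theta^0)$, summing gives
$$\tfrac\eta4\|\bar\delta\|^2\le\Delta+8\mathcal E'+E(\ell_*-\Lambda_T).$$

To bound the last term, put $v=\nabla F(z_T)$. Weak convexity gives
$$F(X)\ge\ell(z_T)+\langle v,X-z_T\rangle-\rho|X-\theta^T|^2-\rho|\theta^T-z_T|^2.$$
Since $\rho\le1/(4\eta)$, minimizing over $X$ yields
$$\Lambda_T\ge\ell(z_T)+\langle\bar v,\theta^T-z_T\rangle-\rho|\theta^T-z_T|^2-\eta|g^T-v|^2 .$$
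We have $g^T-v=q_T+\Pi(y_T-v)-\bar v$ and $|\theta^T-z_T|^2\le2A_T+2\eta^2|q_T|^2$. Therefore
$$\ell_*-\Lambda_T\lesssim\eta|\bar v|^2+\eta|y_T-v|^2+\eta|q_T|^2+A_T/\eta .$$
The right side has expectation $O(M)$, because $|\bar v|^2\le2L(\ell(z_T)-\ell_*)$ and $\eta L\le1/\beta$.

*Step 3: the bound on $\mathcal D$.* Let $\beta'=1-(1-\beta)^2\in[\beta,2\beta]$, so that $D_t=(1-\beta')D_{t-1}+\beta\eta\Pi\delta_t$. The sequence $R_t=D_t-\frac{\beta\eta}p\Pi q_t$ satisfies
$$R_t=(1-\beta')R_{t-1}+\beta'\,\frac{\beta\eta}p\,\Pi\Big(\frac{y_t-y_{t-1}}{\beta'}-q_{t-1}\Big)+\beta\eta\,\Pi\Big(\delta_t-\frac{\mathbf 1_{S_t}\delta_t}p\Big).$$
Since $\Pi q_{t-1}=\Pi(b_t+y_t-y_{t-1})$, both $\Pi q_{t-1}$ and the projected array in the middle term have norm at most $|b_t|+\iota_t$. Only the last term depends on $S_t$, and its conditional mean is zero. Convexity gives
$$E_t|R_t|^2\le(1-\beta')|R_{t-1}|^2+\beta'\Big(\frac{\beta\eta}p\Big)^2(|b_t|+\iota_t)^2+\frac{\beta^2\eta^2}p|\delta_t|^2 .$$
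Sum over $t$, divide by $\beta'$, and substitute $D_t=R_t+\frac{\beta\eta}p\Pi q_t$. The result is
$$L\mathcal D\lesssim\kappa\left[\frac{\eta\beta}p\big(\|b\|^2+\|\iota\|^2\big)+\frac\eta p\big(|q_0|^2+E|q_T|^2\big)+\eta\|\delta\|^2\right].$$
By (13), the definition of $\mathcal E'$ and Step 2, the bracket is $O(M)$. ∎
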